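# Entropy Removes One Exponential: Worst-Case Complexity of Regularized Softmax Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy regularization is the standard remedy for premature commitment in policy gradient (PG) methods. Without it, softmax PG can need a number of iterations that is doubly exponential in the effective horizon $H$, even with exact gradients. Whether entropy makes the method polynomial has remained open. We show that it does not, and we determine how much it helps. We construct a Markov decision process with at most $A\ge4$ actions per state on which regularized PG with standard step sizes needs $A^{\Omega(H)}$ iterations to reach a constant relative accuracy. The bound holds for every temperature schedule, including schedules chosen with full knowledge of the instance. A matching upper bound shows that entropy lowers the worst case from doubly to singly exponential. The dependence on the accuracy $\epsilon$ is decided by the schedule. The best constant temperature needs $A^{\Theta(H/\epsilon)}$ iterations, whereas a fixed halving schedule reaches error $S^2A^{O(AH)}/t$ after $t$ iterations on every instance with $S$ states.

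## 1 Introduction

A softmax policy learns about an action at a rate proportional to that action's probability. An action that looks poor early in training can therefore remain unused long after it has become the best choice. Entropy regularization is meant to prevent this, and it has accompanied PG methods from their early forms to current actor-critic algorithms (Williams and Peng, 1991; Haarnoja et al., 2018; Ahmed et al., 2019).

Its effect on worst-case running time is less well understood. Agarwal et al. (2021) proved polynomial convergence with a log-barrier regularizer and left the corresponding question for entropy open. Mei et al. (2020a) proved a linear rate with entropy, but the rate depends on the smallest action probability along the trajectory. Li et al. (2023) showed that such a constant can hide a doubly exponential running time in the unregularized method, and they also left the regularized case open. We ask:

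> *Can any choice of temperature, constant or scheduled, make softmax policy gradient converge in polynomial time?*

We study the tabular problem with exact gradients, a uniform initial policy and a uniform initial state distribution. Every state is then visited and there is no sampling error, so any delay comes from the update itself.

Our analysis follows the *birth* of an optimal action, meaning its recovery from a small probability. A lower bound on this time must survive a temperature that can rise and fall arbitrarily and that changes every action value when it does. We find a combination of exponentiated logits from which the unknown downstream value cancels. This quantity grows under every schedule, and it forces each state in a chain to roughly square the delay of the previous state. **Our contributions** are:

**(1) An exponential lower bound for all schedules.** A single instance defeats every temperature sequence for $A^{\Omega(H)}$ iterations. This answers the question above in the negative.

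**(2) The complexity of a constant temperature.** We prove lower and upper bounds of the form $A^{\Theta(H/\epsilon)}$. The upper bound rests on an explicit floor for all action probabilities along the unmodified iteration.

**(3) A uniform $1/t$ rate under annealing.** Halving the temperature on a fixed timetable removes $1/\epsilon$ from the exponent. The constant involves neither action gaps nor properties of the trajectory.

## 2 Related Work

**Convergence of regularized policy gradient.** Mei et al. (2020a) establish linear convergence to the regularized optimum. For bandits they make the constant explicit through a contraction argument, which our proof of the probability floor adapts to changing action values. Liu et al. (2024) widen the range of step sizes by bounding the improvement at each state, and Chen et al. (2026) go beyond the tabular setting. Lu et al. (2024) reduce the temperature in stages, with guarantees that depend on lower bounds for the action probabilities. Polynomial guarantees are known after changing the regularizer (Agarwal et al., 2021), preconditioning the update (Cen et al., 2022), or changing both the parameterization and the regularizer (Labbi et al., 2026). The last work contrasts its guarantees with exponential upper bounds for softmax. We show that the exponential dependence is a property of the regularized algorithm itself.

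**Slow recovery of small components.** Mei et al. (2020b) show slow escape from a poor initialization in bandits. The closest work is Li et al. (2023), who prove a lower bound of $S^{2^{\Omega(H)}}$ for unregularized PG with three actions. We take from them the architecture of a chain that compounds delays, with replicated states controlling visitation. Our link in the chain and its invariant are different, and they allow arbitrary temperatures. Sabanayagam and Lucey (2026) study birth times of singular modes in matrix factorization, where they use a first integral to eliminate an optimizer state before computing a passage time. We use their term and this technique, with a different integral.

## 3 Preliminaries

**Notations.** A Markov decision process (MDP) has $S$ states, rewards $r(s,a)\in[0,1]$, transition kernel $P$ and discount $\gamma$. As in Li et al. (2023), action sets may depend on the state. We let $A\ge4$ be an upper bound on their size and assume $H=1/(1-\gamma)\ge2$. Logarithms are natural, and $y_+=\max(y,0)$.

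**Regularized values.** The policy is $\pi(a|s)=e^{\theta(s,a)}/Z(s)$, where $Z(s)=\sum_ae^{\theta(s,a)}$. At temperature $\tau\ge0$,

$$V_\tau^\pi(s)=\sum_a\pi(a|s)\big(Q_\tau^\pi(s,a)-\tau\log\pi(a|s)\big),\qquad Q_\tau^\pi=r+\gamma PV_\tau^\pi .$$

Write $\kappa=1+\tau\log A$. Then

$$0\le V_0^\pi\le V_\tau^\pi\le V_0^\pi+H\tau\log A\le H\kappa. \tag{1}$$

Let $V^*$ and $Q^*$ be the unregularized optimal values, and fix an optimal action $a^*(s)$ at each state. We measure error relative to the value range:

$$\operatorname{err}(\pi)=\frac1{HS}\sum_s\big(V^*(s)-V_0^\pi(s)\big).$$

**Schedule conventions.** Regularized PG starts at $\theta_0=0$ and performs gradient ascent on the average of $V_{\tau_t}^\pi$ over states. By the gradient formula of Mei et al. (2020a), the update is

$$\theta_{t+1}(s,a)-\theta_t(s,a)=\delta_t(s,a):=\eta_t\,\nu_t(s)\,\pi_t(a|s)\operatorname{Adv}_t(s,a). \tag{2}$$

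Here $\operatorname{Adv}=Q_\tau^\pi-\tau\log\pi-V_\tau^\pi$ is the soft advantage. The weight $\nu_t(s)\in[1/S,H]$ is the expected discounted number of visits to $s$ from a uniform start.

A schedule $(\tau_t,\eta_t)_{t\ge0}$ is *admissible* if

$$\tau_t\ge0,\qquad 0<\eta_t\le\eta(\tau_t):=\frac1{H^3(1+\tau_t\log A)} .$$

This range contains the step size of Mei et al. (2020a). The temperatures need not be bounded or monotone. We omit $s$ and $t$ when they are fixed.

**Proposition 1 (Improvement at every state).** *An admissible step at temperature $\tau$ from $\pi$ to $\pi'$ satisfies, at every state, $\sum_a\delta_a=0$, $|\delta_a|\le1/2$, and*

$$V_\tau^{\pi'}(s)-V_\tau^\pi(s)\ge\frac{\eta}{2S}\sum_a(\pi_a\operatorname{Adv}_a)^2 .$$

## 4 A Common Framework for Rare Actions

Our upper and lower bounds both concern the probability of the optimal action. The two statements below, proved with Proposition 1 in Appendix A, connect this probability to running time. Call an iteration *settled* if $\operatorname{Adv}(s,a^*(s))\le\tau$ at every state.

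**Proposition 2 (A probability floor gives convergence).** *Consider a block of consecutive steps with constant temperature $\tau>0$ and step size $\eta(\tau)$.*

1. *From any settled iteration through the end of the block, $V^*-V_\tau^\pi\le H\tau$ at every state.*
2. *Suppose that $\pi(a^*(s)|s)\ge\rho$ for all $s$ throughout the block, and that no value $V_\tau^\pi(s)$ rises by more than $D$. Then at most $2S^2H^3\kappa D/(\rho\tau)^2$ iterations of the block are unsettled.*

For the lower bound we use coordinates in which all actions at a state share one rate.

**Proposition 3 (Reciprocal coordinates).** *At a fixed state let $x_a=e^{-\theta_a}$. Then $\prod_ax_a=1$, and an admissible step satisfies*

$$x_a'-x_a=-\frac{\eta\nu}{Z}\operatorname{Adv}_a\,(1+\xi_a),\qquad|\xi_a|\le|\delta_a| .$$

**Cancelling the downstream value.** For coefficients with $\sum_ac_a=0$, the small-step limit of Proposition 3 is

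$$\frac{d}{dt}\sum_ac_ax_a=-\frac\nu Z\sum_ac_a(Q_a-\tau\theta_a).$$

Our hard state has two identical *stop* actions, an optimal *go* action and a *decoy*. The decoy is slightly better than a fixed mixture of go and stop. Comparing the decoy with that mixture cancels the value of the next state, whatever the schedule has done to it.

Informally, the consequence is as follows. If go looks poor for time $T$, the comparison forces $\max(x_{\rm stop},x_{\rm go})\gtrsim\sqrt T$ from then on. Go can then recover only while both stop actions are suppressed. Since $\prod_ax_a=1$, this requires $Z\gtrsim T^{3/2}$, and the recovery takes time of order $T^2$. Appendix B gives the discrete argument with all error terms.

## 5 Schedule Specific Results

Below, $c>0$ and $H_0$ are universal constants. The proofs are in Appendices B, C and D.

**Theorem 1 (Arbitrary schedules).** *Let $H\ge H_0$, $A\ge4$ and $\bar\tau\in[0,\infty]$. There is an MDP with at most $H^{22}$ states on which every admissible schedule with $\tau_t\le\bar\tau$ satisfies*

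$$\operatorname{err}(\pi_t)\ge\frac1{24}\qquad\text{for all}\quad t\le\exp\Big(\min\Big\{cH\Big(\log A+\frac1{\bar\tau}\Big),\ e^{cH}\Big\}\Big).$$

*If $A=4$ and $\bar\tau\le1$, the MDP can be chosen with exactly four actions at every state.*

**Theorem 2 (Constant temperature).**

1. *Let $H\ge H_0$, $A\ge4$ and $0<\epsilon\le1/50$. There is an MDP with at most $H^{22}$ states on which every admissible schedule with a constant temperature has $\operatorname{err}(\pi_t)>\epsilon$ for all $t\le\min\{A^{cH/\epsilon},\exp(e^{cH})\}$.*
2. *On every MDP, an admissible schedule with constant temperature $\tau>0$ satisfies*
$$\pi_t(a|s)\ge A^{-2H}e^{-2H/\tau}\qquad\text{for all }t,s,a.$$
*For $\epsilon\in(0,1]$, the choices $\tau=\epsilon/(2\log A)$ and $\eta_t=\eta(\tau)$ give $\operatorname{err}(\pi_t)\le\epsilon$ for all $t\ge S^2A^{15H/\epsilon}$.*

**Theorem 3 (Annealing).** *Let $N=\lceil S^2A^{17AH}\rceil$. In phase $j=0,1,\dots$, take $2^jN$ steps with temperature $2^{-j}$ and step size $\eta(2^{-j})$. On every MDP,*

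$$\operatorname{err}(\pi_t)\le\frac{S^2A^{18AH}}{t}\qquad\text{for all }t\ge1 .$$

The table collects the worst-case iteration counts for $\epsilon\le1/50$, in the range $(H/\epsilon)\log A\le e^{cH}$.

| Temperature | Lower bound | Upper bound |
|---|---|---|
| Zero | $\exp(e^{\Omega(H)})$ (Li et al., 2023; also Theorem 1) | not studied here |
| Best constant | $A^{\Omega(H/\epsilon)}$ | $S^2A^{O(H/\epsilon)}$ |
| Best schedule | $A^{\Omega(H)}$ | $S^2\min\{A^{O(H/\epsilon)},\,A^{O(AH)}/\epsilon\}$ |

**Interpretation of the theorems.** We begin with **arbitrary schedules**. Taking $\bar\tau=\infty$ in Theorem 1 places no restriction on the temperature. The instance is fixed before the schedule, so the result covers feedback rules, such as tuning toward a target entropy. For fixed $\epsilon$, Theorem 2 matches the exponent $H\log A$.

Polynomially larger steps do not restore a polynomial guarantee. Adding $(K-1)S$ isolated states divides every gradient on the original states by $K$. The same lower bound therefore holds for steps up to $K\eta(\tau_t)$, with the error measured at the worst state.

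> *At a fixed relative accuracy, the worst-case complexity of optimally tuned entropy regularization is $A^{\Theta(H)}$, up to a factor polynomial in the number of states.*

A **constant temperature** must be of order at most $\epsilon/\log A$ to keep the bias below $\epsilon$. At that temperature, the worst-case recovery time is $e^{\Theta(H/\tau)}$. The delay also affects the regularized objective. If $\tau\log A\le1/48$, then (1) and Theorem 1 with $\bar\tau=\tau$ keep the regularized optimality gap at least $H/48$ over the same period. The exponential dependence of the known linear rate on $H/\tau$ is thus unavoidable.

Under **annealing**, each phase starts with values already within $O(\tau H\log A)$ of optimal. An optimal action can appear inferior only by that amount, and its probability floor no longer depends on $\tau$.

> *With a fixed number of actions, annealing replaces $e^{\Theta(H/\epsilon)}$ iterations by $e^{O(H)}/\epsilon$. No schedule removes the remaining exponential.*

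## 6 Conclusion

Entropy regularization reduces the worst-case running time of softmax PG from doubly to singly exponential in the horizon, and no temperature schedule makes it polynomial. The schedule does determine whether the dependence on accuracy is exponential or linear.

The bounds for the best schedule match in the exponent when either $A$ or $\epsilon$ is fixed. We have not determined whether the extra factor $A$ in the exponent of Theorem 3 is needed. Our lower bound uses at least four actions and exact gradients, and its constants are not optimized.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
- Z. Ahmed, N. Le Roux, M. Norouzi, D. Schuurmans. Understanding the impact of entropy on policy optimization. *ICML*, 2019.
- S. Cen, C. Cheng, Y. Chen, Y. Wei, Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.
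- Z. Chen, D. Šiška, L. Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939, 2026.
- T. Haarnoja et al. Soft actor-critic algorithms and applications. arXiv:1812.05905, 2018.
- S. Labbi, D. Tiapkin, P. Mangold, E. Moulines. Beyond softmax and entropy: Convergence rates of policy gradients with f-SoftArgmax parameterization and coupled regularization. arXiv:2601.12604, 2026.
- G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.
- J. Liu, W. Li, K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.
- M. Lu, M. Aghaei, A. Raj, S. Vaswani. Towards principled, practical policy gradient for bandits and tabular MDPs. *RLC*, 2024.
- J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020a.
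- J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári, D. Schuurmans. Escaping the gravitational pull of softmax. *NeurIPS*, 2020b.
- M. Sabanayagam, S. Lucey. Optimizer geometry sets the pace: Spectral learning dynamics in matrix factorization. arXiv:2610.04249, 2026.
- R. Williams, J. Peng. Function optimization using connectionist reinforcement learning algorithms. *Connection Science*, 1991.

## A Single Step Dynamics

**Proof of Proposition 1.** The advantages have mean zero under $\pi$, so $\sum_a\delta_a=0$. By (1), $\operatorname{Adv}_a\ge-H\kappa$. Together with the zero mean, this gives $|\pi_a\operatorname{Adv}_a|\le H\kappa$. Since $\eta\nu\le1/(H^2\kappa)$, we obtain $|\delta_a|\le1/H\le1/2$.

Freeze $Q_a=Q_\tau^\pi(s,a)$ and define

$$f_s(\vartheta)=\sum_a\pi_\vartheta(a)\big(Q_a-\tau\log\pi_\vartheta(a)\big).$$

Then $f_s\le1+\gamma H\kappa+\tau\log A=H\kappa$, and (2) is a gradient step on $f_s$ of size $\eta\nu$. For a direction $w$, put $\bar w=w-\mathbb E_{\pi_\vartheta}w$. Differentiating twice along $w$ gives

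$$f_s''=\mathbb E_{\pi_\vartheta}\big[\bar w^2\,(Q-\tau\log\pi_\vartheta-f_s-\tau)\big]\ge-2H\kappa\|w\|_2^2 ,$$

where we used $\tau\le\kappa$. As $\eta\nu\le1/(2H\kappa)$, it follows that

$$b(s):=f_s(\theta')-V_\tau^\pi(s)\ge\frac{\eta\nu}{2}\sum_a(\pi_a\operatorname{Adv}_a)^2 .$$

Finally, $V_\tau^{\pi'}-V_\tau^\pi=(I-\gamma P^{\pi'})^{-1}b\ge b$ and $\nu\ge1/S$. ∎

**Proof of Proposition 2.** At a settled iteration, $Q_\tau^\pi(s,a^*(s))\le V_\tau^\pi(s)+\tau$ for all $s$. Iterating this inequality along the optimal policy gives $V^*\le V_\tau^\pi+H\tau$. Proposition 1 preserves the bound through the block.

Each unsettled iteration raises $\sum_sV_\tau^\pi(s)$ by at least $\eta(\tau)\rho^2\tau^2/(2S)$. The total rise is at most $SD$, which gives the count. ∎

**Proof of Proposition 3.** The logits start at zero and their sum is conserved, so $\prod_ax_a=1$. We have $x_a'-x_a=x_a(e^{-\delta_a}-1)$ and $x_a\delta_a=\eta\nu\operatorname{Adv}_a/Z$. The claim follows from $|e^{-\delta}-1+\delta|\le\delta^2$ for $|\delta|\le1$. ∎

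## B Lower Bound for Arbitrary Schedules

### B.1 The Instance

**Parameters.** Put $\Lambda=H(\log A+1/(2\bar\tau))$, with $1/0=\infty$, and let $\ell(n)=20(3/2)^n\log(128n)$. Let $n$ be the largest positive integer with

$$n\le H/2048,\qquad \ell(n)\le2^{-26}\Lambda. \tag{3}$$

It exists for $H\ge H_0$. Since $\ell(n+1)\le2\ell(n)$, maximality gives

$$\ell(n)\ge\min\big\{2^{-27}\Lambda,\ (3/2)^{H/2048}\big\}. \tag{4}$$

For $0\le k\le n$ define

$$\alpha_k=\frac1{16n}+\frac1{96}\Big(\frac56\Big)^{n-k},\qquad p_k=\frac{\alpha_k}8,\qquad\beta_k=p_k\alpha_k .$$

The sequence $\alpha_k$ increases, $\sum_{k=1}^n\alpha_k\le1/8$, and

$$\beta_k\ge2^{-11}n^{-2},\qquad\beta_k\ge2^{-17}(2/3)^{n-k}. \tag{5}$$

Set $T_0=(128n)^{20}$, $T_k=T_{k-1}^{3/2}$ and $M=256nT_0$. Then $\log T_k=(2/3)^{n-k}\ell(n)$.

**States.** There are three absorbing states. State $\mathsf F$ has $A$ identical actions with reward $1/2$. State $\mathsf O$ has one action with reward $0$, and state $\mathsf W$ has one action with reward $1$. All other states are transient and pay $1/2$ for every action.

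- There are $M$ *seed* states. Each has one action leading to $\mathsf W$ and one leading to $\mathsf O$. A transition to "state $0$" means a transition to a uniformly random seed.
- There are $n$ *chain* states $k=1,\dots,n$, with the transition probabilities in the table below.
- There are *feeder* states, each with one action leading to a chain state. Each $k<n$ has $M$ feeders, and state $n$ has $nM$.

| Action at $k$ | to $k-1$ | to $\mathsf O$ | to $\mathsf F$ |
|---|---|---|---|
| stop (two copies) | $0$ | $0$ | $1$ |
| go | $1-\alpha_k$ | $\alpha_k$ | $0$ |
| decoy | $p_k(1-\alpha_k)$ | $p_k\alpha_k/2$ | the rest |

The number of states is $S=2nM+n+3\le3nM\le(128n)^{22}\le H^{22}/2$.

By symmetry, identical actions keep equal logits and all seeds evolve identically. A trajectory visits each chain state at most once and visits at most one seed. The feeders give each chain state weight at least $\gamma M/S$. Since $\gamma\ge3/4$,

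$$\frac1{4n}\le\nu_t(k)\le1\quad(1\le k\le n),\qquad\nu_t(\text{seed})\le\frac1M. \tag{6}$$

**Variant with equal action sets.** For $A=4$ and $\bar\tau\le1$, duplicate the actions of each state with one or two actions equally, so that every state has four. In this variant use $\Lambda=H/(2\bar\tau)$. This is at least $H/2$ and at least a quarter of the previous value.

### B.2 Normalized Dynamics

Write $V_t=V_{\tau_t}^{\pi_t}$ and define

$$R_t=V_t(\mathsf F)-V_t(\mathsf O),\qquad v_t(s)=\frac{V_t(s)-V_t(\mathsf F)}{R_t},\qquad q_t(s,a)=\gamma\sum_{s'}P(s'|s,a)\,v_t(s').$$

In the main instance $R_t=H(1/2+\tau_t\log A)$, and in the variant $R_t=H/2$. In both,

$$\tau_t/R_t\le1/\Lambda,\qquad\eta_tR_t\le H^{-2}. \tag{7}$$

Let $\operatorname{Ent}(s)$ be the entropy of $\pi(\cdot|s)$. Subtracting the Bellman equation of $\mathsf F$ from that of a transient state gives

$$v(s)=\sum_a\pi_aq_a-\frac\tau R\big(\log A-\operatorname{Ent}(s)\big)\le\sum_a\pi_aq_a. \tag{8}$$

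We have $v(\mathsf F)=0$, $v(\mathsf O)=-1$, and $-2\le v\le1$ everywhere. The upper bound follows from $V_t\le H\kappa=V_t(\mathsf F)+H/2$. In the main instance, $V_t\ge0$ gives $v\ge-1$. In the variant, a trajectory has at most $n+2$ transient steps, and each subtracts at most $(\log4)/\Lambda\le3/H$ in (8), so $v\ge-2$.

At a transient state put $h=\eta R\nu$ and $D_a=\operatorname{Adv}_a/R$. Then $\delta_a=h\pi_aD_a$, and

$$D_a=q_a-\frac\tau R\theta_a-\bar q,\qquad\bar q=\sum_b\pi_b\Big(q_b-\frac\tau R\theta_b\Big). \tag{9}$$

Note that $\theta_a-\sum_b\pi_b\theta_b=\log\pi_a+\operatorname{Ent}(s)\le\log4$. Using $q_a\in[-2,1]$ and $\sum_a\pi_aD_a=0$, we obtain

$$D_a\ge-4,\qquad|\delta_a|\le4h. \tag{10}$$

We measure time by $u_t=\sum_{i<t}\eta_iR_i$. By (7), $u_t\le t$.

### B.3 Birth Delay Along the Chain

**Lemma 1.** *Let $0\le k\le n$ and $u_t\le T_k$. Then $v_t(k)\le\alpha_k/4$. If $k\ge1$, then also $\pi_t(\mathrm{go}|k)\le1/3$.*

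*Proof.* We use induction on $k$.

**The seeds.** The logits at a seed are $\pm\theta$, with $\theta$ assigned to actions leading to $\mathsf W$. By (8), (10) and (6),

$$v_t(0)\le|\tanh\theta|\le|\theta|\le\frac{4u_t}M\le\frac1{64n}\le\frac{\alpha_0}4 .$$

Now fix $k\ge1$ and assume the claim for $k-1$. Drop the index from $\alpha_k,p_k,\beta_k$. Use subscripts $\mathrm s,\mathrm g,\mathrm d$ for stop, go and decoy at state $k$. The transition table gives

$$q_{\mathrm s}=0,\qquad q_{\mathrm g}=\gamma\big((1-\alpha)v(k-1)-\alpha\big),\qquad q_{\mathrm d}=p\,q_{\mathrm g}+\frac{\gamma\beta}2. \tag{11}$$

In particular, $q_{\mathrm g}\le1$ and $q_{\mathrm d}\le p$. Since the logits sum to zero,

$$x_{\mathrm s}^2x_{\mathrm g}x_{\mathrm d}=1,\qquad Z\ge4. \tag{12}$$

**Control of the entropy and discretization terms.** Define the accumulator $J_t=\sum_{i<t}h_i/Z_i$, which is at most $u_t/4$. Let $\Delta$ denote a one-step increment. Proposition 3 and (10) give

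$$\Delta x_a=-D_a(1+\xi_a)\,\Delta J,\qquad|\xi_a|\le4h.$$

Thus $\Delta x_a\le5\Delta J$, and

$$x_a\le1+5J\le1+2u. \tag{13}$$

For the rest of the proof consider only times with $u_t\le T_k$. By (13) and the zero sum of the logits, $|\theta_a|\le3\log(1+2T_k)\le4\log T_k$. Equations (3), (5) and (7) then give

$$\frac\tau R|\theta_a|\le2^{-24}(2/3)^{n-k}\le\frac\beta{128},\qquad16h\le16H^{-2}\le\frac\beta{128}.$$

By (9), $|D_a|\le4$. Consequently,

$$\Delta x_a=(\bar q-q_a+e_a)\,\Delta J,\qquad|e_a|\le\frac\beta{64},\qquad|\Delta x_a|\le5\Delta J. \tag{14}$$

**The monotone quantity.** Let $I=p\,x_{\mathrm g}+(1-p)x_{\mathrm s}-x_{\mathrm d}$, so that $I_0=0$. In (14), the term $\bar q$ cancels because the coefficients sum to zero. The value $v(k-1)$ cancels by (11). Hence

$$\Delta I\ge\Big(\frac{\gamma\beta}2-\frac\beta{32}\Big)\Delta J\ge\frac\beta4\,\Delta J .$$

Since $I\le\max(x_{\mathrm s},x_{\mathrm g})$, we conclude that

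$$\max(x_{\mathrm s},x_{\mathrm g})\ge\beta J/4. \tag{15}$$

**Suppression phase.** Let $t_1$ be the first time with $u_t>T_{k-1}$, possibly infinite. For $t<t_1$, the induction hypothesis gives $v_t(k-1)\le\alpha/4$. By (11), both $q_{\mathrm g}$ and $q_{\mathrm d}$ are at most $-\gamma\beta/4$. Thus $v_t(k)\le0$ by (8).

By (14), the differences $x_{\mathrm g}-x_{\mathrm s}$ and $x_{\mathrm d}-x_{\mathrm s}$ do not decrease during these steps. Therefore

$$x_{\mathrm s}\le\min(x_{\mathrm g},x_{\mathrm d})\qquad\text{for }t\le t_1. \tag{16}$$

This gives $\pi_{\mathrm g}\le1/3$ and proves the lemma for $t<t_1$. We may now assume that $t_1$ is finite and $u_{t_1}\le T_k$.

For $t<t_1$, equations (16), (12) and (13) give

$$Z\le\frac4{x_{\mathrm s}}=4\sqrt{x_{\mathrm g}x_{\mathrm d}}\le4(1+5J).$$

Summing $h=Z\,\Delta J$ and using (6),

$$\frac{T_{k-1}}{4n}\le\sum_{t<t_1}h_t\le4J_{t_1}+10J_{t_1}^2 .$$

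The left side exceeds $14$, so $J_{t_1}\ge1$ and $J_{t_1}\ge\sqrt{T_{k-1}/(64n)}$. Define

$$m=\frac\beta{32}\sqrt{\frac{T_{k-1}}n}.$$

By (15), $\max(x_{\mathrm s},x_{\mathrm g})\ge m$ at all times $t\ge t_1$ under consideration. By (16), $x_{\mathrm g}\ge m$ at time $t_1$. Moreover, (5) and $\sqrt{T_{k-1}}\ge2^{70}n^{10}$ give

$$m^4\ge2^{-64}n^{-10}T_{k-1}^2\ge64T_k,\qquad\text{and hence}\qquad m\ge128n\ge1/p. \tag{17}$$

**Recovery phase.** Suppose that $x_{\mathrm g}$ first falls below $m/2$ after $t_1$ at a time $t_3$ with $u_{t_3}\le T_k$. Let $t_2\in[t_1,t_3)$ be the last time with $x_{\mathrm g}\ge m$. For $t_2<t<t_3$ we have $m/2\le x_{\mathrm g}<m$, and hence $x_{\mathrm s}\ge m$. By (12),

$$Z\ge\frac1{x_{\mathrm d}}=x_{\mathrm s}^2x_{\mathrm g}\ge\frac{m^3}2 .$$

By (14), each of these steps changes $x_{\mathrm g}$ by at most $10h/m^3$. The step at $t_2$ changes it by at most $1$. Therefore

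$$\frac m2<1+\frac{10T_k}{m^3}\le1+\frac{10m}{64},$$

which contradicts $m\ge128$.

So $x_{\mathrm g}\ge m/2$ whenever $t\ge t_1$ and $u_t\le T_k$. At these times $\pi_{\mathrm g}=1/(x_{\mathrm g}Z)\le1/(2m)\le p\le1/3$. By (8), $v_t(k)\le\pi_{\mathrm g}+p\le\alpha/4$. ∎

### B.4 Proof of Theorem 1

Evaluate policies at temperature zero. Then $v=2V_0^\pi/H-1$, and (8) is an equality.

Consider the policy that always chooses go and moves from the seeds to $\mathsf W$. It has $v(0)=\gamma$ and $v(k)\ge v(k-1)-2\alpha_k-1/H$. Hence

$$v(n)\ge1-\frac14-\frac{n+1}H\ge0.7 .$$

For $t\le T_n$ we have $u_t\le T_n$, so Lemma 1 gives $\pi_t(\mathrm{go}|n)\le1/3$. The normalized unregularized value of $\pi_t$ at state $n$ is therefore at most $1/3+p_n\le0.35$. It follows that $V^*(n)-V_0^{\pi_t}(n)\ge H/6$.

Each feeder of state $n$ has a value gap of at least $\gamma H/6\ge H/8$. These feeders make up at least a third of all states, so $\operatorname{err}(\pi_t)\ge1/24$. Since $\log T_n=\ell(n)$, equation (4) completes the proof for the main instance and for the variant. ∎

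## C Constant Temperature

### C.1 Proof of Theorem 2, Part 1

Take the instance of Theorem 1 with $\bar\tau=10\epsilon/\log A$, and double the number of states by adding isolated absorbing states. Each new state has one action with reward $5\epsilon$ and $A-1$ actions with reward $0$.

**Low temperature.** Suppose $\tau\le\bar\tau$. On the original states, the added states only halve the effective step size, and the halved schedule is admissible. Theorem 1 gives $\operatorname{err}(\pi_t)\ge1/48>\epsilon$ over the stated period, after adjusting $c$.

**High temperature.** Suppose $\tau>\bar\tau$. At a new state, let $\pi_1$ be the probability of the rewarding action, and let $z$ be its logit minus the common logit of the others. By (2),

$$z'=z+\lambda(5\epsilon-\tau z),\qquad\lambda=\eta\nu\,\pi_1(1-\pi_1)\frac A{A-1}.$$

Since $0\le\lambda\tau\le1$ and $z_0=0$, we have $z\le5\epsilon/\tau\le\frac12\log A$ at all times. Thus $\pi_1\le\sqrt A/(\sqrt A+A-1)\le1/2$. Half of the states have a value gap of at least $5\epsilon H/2$, so $\operatorname{err}(\pi_t)\ge5\epsilon/4$ for every $t$. ∎

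### C.2 Proof of Theorem 2, Part 2

**The probability floor.** Fix a state and put

$$w_a=\tau\theta_a-Q_a,\qquad\bar w=\sum_a\pi_aw_a=\tau\log Z-V,$$

where $Q$ and $V$ are the current regularized values. Then $\operatorname{Adv}_a=\bar w-w_a$. With $\lambda_a=\tau\eta\nu\pi_a\in[0,1]$, the update reads

$$\tau\theta_a'=(1-\lambda_a)\,\tau\theta_a+\lambda_a(Q_a+\bar w). \tag{18}$$

By Proposition 1, $Q_a'\ge Q_a$. Hence $w_a'\le(1-\lambda_a)w_a+\lambda_a\bar w$, and $\max_aw_a$ never increases. Initially $w_a=-Q_a\le0$, so at all times $\bar w\le0$ and

$$\tau\log Z\le V\le H\kappa .$$

The logits sum to zero, so $Z\ge1$ and $Q_a+\bar w\ge-H\kappa$. Induction in (18) gives $\tau\theta_a\ge-H\kappa$. Combining the two bounds,

$$\pi_a\ge e^{-2H\kappa/\tau}=A^{-2H}e^{-2H/\tau}.$$

**The iteration count.** For $\tau=\epsilon/(2\log A)$ we have $\kappa\le3/2$, and the floor is at least $\rho=A^{-6H/\epsilon}$. Let $Y=(H/\epsilon)\log A\ge2\log4$. By Proposition 2 with $D=H\kappa$, the number of unsettled iterations is at most

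$$18S^2Y^4e^{12Y}\le S^2e^{15Y}=S^2A^{15H/\epsilon}.$$

From the first settled iteration onward, Proposition 2 and (1) give

$$V^*-V_0^{\pi_t}\le H\tau(1+\log A)\le H\epsilon .\qquad\blacksquare$$

## D Annealed Temperature

**Proof of Theorem 3.** Let $X=H\log A\ge2\log4$. Consider a phase with temperature $\tau$. At a fixed state, use the subscript $*$ for $a^*(s)$ and define

$$c_a=4X+\frac{V^*(s)-Q^*(s,a)}\tau,\qquad y_a=\log\frac{3Ac_a\pi_a}{\pi_*},\qquad\Psi=\sum_a(y_a)_+ .$$

The numbers $c_a$ are constant during the phase. We prove by induction that every phase starts with

$$V^*-V_\tau^\pi\le3X\tau\quad\text{and}\quad\Psi\le8AX\qquad\text{at every state.} \tag{19}$$

**Bounds on the advantages.** Assume the first inequality of (19). Proposition 1 and (1) give $-3X\tau\le V_\tau^\pi-V^*\le X\tau$ throughout the phase. Hence

$$\big|(Q_\tau^\pi-V_\tau^\pi)-(Q^*-V^*)\big|\le4X\tau .$$

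This has three consequences:

$$\operatorname{Adv}_a\ge-\tau c_a,\qquad\sum_a\pi_ac_a\le9X,\qquad\operatorname{Adv}_*\le\tau\ \Longrightarrow\ \log\frac1{\pi_*}\le4X+1. \tag{20}$$

For the middle one, $\sum_a\pi_a\operatorname{Adv}_a=0$ gives $\sum_a\pi_a(V^*(s)-Q^*(s,a))\le4X\tau+\tau\log A\le5X\tau$.

**Steps with $\operatorname{Adv}_*\le\tau$.** One step changes $y_a$ by $\delta_a-\delta_*$, which has absolute value at most $1$. By (20),

$$y_a'\le\log(27AX)+4X+2\le7X .$$

Thus $\Psi'\le7AX$.

**Steps with $\operatorname{Adv}_*>\tau$.** Let $B=\{a:y_a'>0\}$, which contains $a^*$. For $a\notin B$ we have $y_a\le1$, so $c_a\pi_a\le\pi_*/A$. By (20),

$$-\sum_{a\notin B}\delta_a\le\eta\nu\tau\sum_{a\notin B}c_a\pi_a\le\eta\nu\tau\pi_*\le\delta_* .$$

The increments sum to zero and $\delta_*>0$, so

$$\Psi'-\Psi\le\sum_{a\in B}(\delta_a-\delta_*)=-\sum_{a\notin B}\delta_a-|B|\,\delta_*\le0 .$$

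**Completion of a phase.** If (19) holds, the two cases give $\Psi\le8AX$ throughout the phase. The most probable action has $3Ac_a\pi_a\ge1$, so $\log(1/\pi_*)\le\Psi$. We obtain the floor

$$\pi_*\ge A^{-8AH},$$

which does not depend on $\tau$.

Apply Proposition 2 with $D=4X\tau$, using $H\le X$ and $\kappa\le X$. The number of unsettled iterations is at most

$$\frac{8X^5S^2A^{16AH}}\tau<\frac N\tau,$$

because $8X^5<e^{4X}\le A^{AH}$. The phase has $N/\tau$ steps, so it contains a settled iteration. After that step, $\Psi\le7AX$ at every state, and the two cases preserve this bound. The phase therefore ends with

$$V^*-V_\tau^\pi\le H\tau,\qquad\Psi\le7AX .$$

**Passing to the next phase.** Halving the temperature lowers each regularized value by at most $X\tau/2$. Hence

$$V^*-V_{\tau/2}^\pi\le H\tau+\frac{X\tau}2\le3X\cdot\frac\tau2 .$$

Each $c_a$ at most doubles, so $\Psi$ rises by at most $A\log2\le AX$. Thus (19) holds for the next phase.

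In phase $0$ we have $\tau=1$, and the first inequality of (19) follows from $V^*\le H$. The initial policy has $\pi_*\ge1/A$, so (20) gives $y_a\le\log(27A^2X)\le7X$. This proves the base case.

**The rate.** If iteration $t\ge1$ lies in phase $j$, then $t<2^{j+1}N$. By (19), Proposition 1 and (1),

$$V^*-V_0^{\pi_t}\le4X\,2^{-j}\le\frac{8XN}t\le\frac{S^2A^{18AH}}t$$

at every state. This implies the stated bound on $\operatorname{err}(\pi_t)$. ∎
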